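\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbf{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\ruin}{\widehat{\tau}}

\begin{document}

\title{A short proof of the viscosity characterization of optimal dividends
in a two-dimensional risk model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two branches of an insurance company collect premiums at constant positive
rates, share compound Poisson claims in fixed proportions, and pay dividends
until one of them is ruined. Azcue, Muler and Palmowski showed that the optimal
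value function is a viscosity solution of the Hamilton-Jacobi-Bellman equation
in the open quadrant, and that it is the smallest viscosity supersolution
satisfying a linear growth condition. We give a short, self-contained proof
without stochastic calculus. Minimality is proved first, by a discrete-time
argument, and the subsolution property is deduced from it. The proof allows any
distribution of positive claims. It gives minimality among all supersolutions
that are locally Lipschitz on the closed quadrant, with no growth condition.
\end{abstract}

\section{Introduction}

The classical model for the surplus of an insurer is
\[
X(t)=x+ct-\sum_{i=1}^{N_t}U_i ,
\]
with initial capital $x$, premium rate $c$, Poisson arrivals $N_t$ and i.i.d.\
claims $U_i$. De Finetti \cite{dF} proposed to value a company by the largest
expected discounted amount of dividends that it can pay before ruin. For the
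model above, Gerber \cite{Ger} showed that a band strategy achieves this amount.
The optimal value function need not be differentiable, and Azcue and Muler
\cite{AM05} characterized it through viscosity solutions of the
Hamilton-Jacobi-Bellman (HJB) equation. The books \cite{AM14,Sch} give full
accounts.

Several multidimensional versions have been studied since. Czarna and Palmowski
\cite{CP} evaluated particular strategies for two branches that share each claim
proportionally. For the same model, Azcue, Muler and Palmowski \cite{AMP}
optimized over all admissible strategies. Their main result (Theorem 3.5,
together with Proposition 3.7 and Corollary 3.8) says that, for absolutely
continuous claims, the optimal value function $V$ is a viscosity solution of the
HJB equation and is the smallest supersolution bounded above by a function
$K+x_1+x_2$. Results of this type were obtained by Albrecher, Azcue and Muler
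\cite{AAM} for collaborating companies, by Azcue and Muler \cite{AM21} for $n$
companies with a switching option, and by Strietzel and Heinrich \cite{SH} for
simultaneous ruin.

These works follow the scheme of \cite{AM14}, which is written out in two
dimensions in \cite{AAM}. It begins with the dynamic programming principle at
arbitrary stopping times. For the subsolution property, one modifies the test
function and estimates every strategy up to a combination of exit times, using
the change of variables formula and compensated jump martingales. For
minimality, one approximates a supersolution by smooth functions, applies the
same formula again, and controls the errors with the growth condition.

In this paper we prove the result of \cite{AMP} by a shorter route, based on two
inequalities. The first says that nothing is gained by paying a lump sum. The
second says that nothing is gained by waiting until a fixed time or the first
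claim, whichever comes first. The function $V$ satisfies both, and this is all
that we need of dynamic programming. Any nonnegative function that satisfies both
dominates $V$, by a telescoping sum. For locally Lipschitz functions on the closed
quadrant, the two inequalities and nonnegativity are together equivalent to the
supersolution property. So $V$ is the smallest supersolution. It is then also a
subsolution, because otherwise it could be lowered near a point and remain a
supersolution. Thus the probabilistic proof of the subsolution property
disappears, as do the change of variables formula and the compensated
martingales. Neither the growth condition nor a claim density is used. We do not
revisit the results of \cite{AMP} on the shape of the optimal strategy or on
numerics.

The ingredients have well-known origins. In discrete time, the description of a
value function as the least nonnegative excessive function is classical; see
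Blackwell \cite{Bl}. Lowering a supersolution near a point is the basic step of
Perron's method, in the form due to Ishii \cite{Is}. The closest works in spirit
are those on the stochastic Perron method, by Bayraktar and S\^{\i}rbu \cite{BS},
by Bayraktar and Zhang \cite{BZ} for singular control, and by Belak, Christensen
and Seifried \cite{BCS}, who describe the value of an impulse control problem as
a minimum of superharmonic functions. Those works identify the value function by
a comparison principle. We use none, and the present equation has infinitely many
solutions \cite[Remark 3.6]{AMP}. The waiting step is one of the moves of the
numerical scheme in \cite{AMP,AM21}, and the arguments of Lemmas
\ref{lem:growth}--\ref{lem:wait} are the usual ones from \cite{AM14}. Our
contribution is the way these ideas are combined. Apart from basic real analysis,
we rely only on the strong Markov property of the compound Poisson process and on
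Rademacher's theorem, which says that a locally Lipschitz function on an open
subset of $\R^2$ is differentiable almost everywhere.

Section \ref{sec:model} sets up the control problem. Section \ref{sec:prop} shows
that $V$ is the least nonnegative function satisfying the two inequalities.
Section \ref{sec:hjb} relates them to the HJB equation and proves the main
result, Theorem \ref{thm:main}.

\section{Model}\label{sec:model}

Let $Q=[0,\infty)^2$. Vectors are ordered coordinatewise, $\|\cdot\|$ is the
Euclidean norm, and $|h|=h_1+h_2$ for $h\in Q$. Starting from $x\in Q$, the
uncontrolled surplus of the two branches is
\[
X(t)=x+ct-b\sum_{i=1}^{N_t}U_i .
\]
Here $c=(c_1,c_2)$ and $b=(b_1,b_2)$ have positive entries, and $b_1+b_2=1$. The
Poisson process $N$ has intensity $\lambda$ and first arrival time $\tau_1$. The
claims $U_i>0$ are i.i.d.\ with an arbitrary distribution $G$ and are independent
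of $N$. We work with the usual augmentation $(\mathcal F_t)$ of the natural
filtration of $X$.

A dividend strategy is a nondecreasing, left-continuous, adapted (hence
predictable) process $L=(L_1,L_2)$ with $L(0)=0$. Its controlled surplus and ruin
time are
\[
X^L=X-L,\qquad \ruin=\inf\{t\ge0: X^L(t)\notin Q\}.
\]
The strategy is \emph{admissible}, written $L\in\Pi_x$, if no branch pays more
than it holds, so that only a claim can take $X^L$ out of $Q$. Given a discount
rate $q>0$, the \emph{optimal value function} is
\[
V(x)=\sup_{L\in\Pi_x}V_L(x),\qquad
V_L(x)=E_x\int_{[0,\ruin)}e^{-qs}\,d|L|(s),
\]
where $d|L|$ gives mass $|L(t)-L(s)|$ to the interval $[s,t)$.

Functions on $Q$ are always extended by zero outside $Q$. If a function is
nonnegative and nondecreasing on $Q$, its extension is nondecreasing on $\R^2$.

\section{Properties of the optimal value function}\label{sec:prop}

Put $\beta=q+\lambda$ and, for a continuous function $u$ on $Q$,
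\[
\I(u)(x)=\lambda\int u(x-b\alpha)\,dG(\alpha).
\]
Waiting until time $\sigma_t=t\wedge\tau_1$ and then receiving $u$ is worth
\begin{equation}\label{eq:P}
P_tu(x):=E_x\bigl[e^{-q\sigma_t}u(X(\sigma_t))\bigr]
=e^{-\beta t}u(x+ct)+\int_0^te^{-\beta s}\,\I(u)(x+cs)\,ds .
\end{equation}
We call a locally Lipschitz function $u:Q\to[0,\infty)$ \emph{excessive} if
\begin{align}
u(x+h)&\ge u(x)+|h| &&\text{for all }x,h\in Q, \tag{A}\label{A}\\
u(x)&\ge P_tu(x) &&\text{for all }x\in Q,\ t>0. \tag{B}\label{B}
\end{align}
The next three lemmas show that $V$ is excessive.

\begin{lemma}\label{lem:growth}
For all $x\in Q$ we have $0\le V(x)\le |x|+|c|/q$.
\end{lemma}

\begin{proof}
Every $L\in\Pi_x$ satisfies $L(s\wedge\ruin)\le x+cs$. By Fubini's theorem,
\[
\int_{[0,\ruin)}e^{-qs}\,d|L|(s)=\int_0^\infty qe^{-qs}|L(s\wedge\ruin)|\,ds
\le |x|+|c|/q. \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:lip}
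$V$ satisfies \eqref{A} and is locally Lipschitz on $Q$.
\end{lemma}

\begin{proof}
From $x+h$ one may pay $h$ at once and continue with any strategy in $\Pi_x$.
This gives \eqref{A}. From $x$ one may wait until time $t$ and, if no claim has
arrived, continue with any strategy in $\Pi_{x+ct}$. This gives
$V(x)\ge e^{-\beta t}V(x+ct)$. For $x,y\in Q$ and $t=\|y-x\|/(c_1\wedge c_2)$ we
have $y\le x+ct$, and so
\[
V(y)-V(x)\le V(x+ct)-V(x)\le(e^{\beta t}-1)V(x).
\]
The same holds with $x$ and $y$ exchanged, and $V$ is locally bounded by Lemma
\ref{lem:growth}.
\end{proof}

\begin{lemma}\label{lem:wait}
$V$ satisfies \eqref{B}.
\end{lemma}

\begin{proof}
Fix $\varepsilon>0$ and let $[y]$ be $y$ rounded down to the grid
$\varepsilon\mathbf Z^2$. For each of the countably many grid points in $Q$,
choose an $\varepsilon$-optimal strategy. Starting from $x$, pay nothing until
$\sigma_t$. If $y=X(\sigma_t)$ lies in $Q$, pay $y-[y]$ and continue with the
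strategy chosen for $[y]$. This is admissible, and the strong Markov property
gives
\[
V(x)\ge E_x\bigl[e^{-q\sigma_t}V([X(\sigma_t)])\bigr]-\varepsilon .
\]
Since $V$ is continuous on $Q$, and $[y]\in Q$ exactly when $y\in Q$, Fatou's
lemma gives \eqref{B} as $\varepsilon\to0$.
\end{proof}

The only upper estimate on strategies that we need is the following one. The idea
is to credit each dividend at the end of the short period in which it is paid.

\begin{proposition}\label{prop:verif}
If $u$ is excessive, then $V\le u$ on $Q$.
\end{proposition}

\begin{proof}
Fix $x\in Q$, $L\in\Pi_x$ and $\delta>0$. Let $t_0=0$, and let $t_{k+1}$ be the
smaller of $t_k+\delta$ and the first claim time after $t_k$. Then
$t_k\to\infty$. Put
\[
M_k=1_{\{t_k<\ruin\}}\,e^{-qt_k}u(X^L(t_k)),\qquad
D_k=1_{\{t_{k+1}<\ruin\}}\,e^{-qt_{k+1}}|L(t_{k+1})-L(t_k)| .
\]
We claim that
\[
M_{k+1}+D_k\le 1_{\{t_k<\ruin\}}\,e^{-qt_{k+1}}
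u\bigl(X^L(t_k)+X(t_{k+1})-X(t_k)\bigr).
\]
On $\{t_{k+1}<\ruin\}$ this is \eqref{A} at the point $X^L(t_{k+1})\in Q$ with
$h=L(t_{k+1})-L(t_k)$. Elsewhere the left side is zero and the right side is
nonnegative.

By the strong Markov property, the conditional expectation of the right side
given $\mathcal F_{t_k}$ is
$1_{\{t_k<\ruin\}}e^{-qt_k}P_\delta u(X^L(t_k))$. By \eqref{B} this is at most
$M_k$. Hence $E_xM_{k+1}+E_xD_k\le E_xM_k$, and summing gives
$E_x\sum_kD_k\le u(x)$.

Each $s\in[0,\ruin-\delta)$ lies in an interval $[t_k,t_{k+1})$ with
$t_{k+1}\le s+\delta<\ruin$. Therefore
\[
e^{-q\delta}\,E_x\int_{[0,\ruin-\delta)}e^{-qs}\,d|L|(s)
\le E_x\sum_kD_k\le u(x).
\]
Letting $\delta\downarrow0$ gives $V_L(x)\le u(x)$ by monotone convergence.
\end{proof}

\section{The Hamilton-Jacobi-Bellman equation}\label{sec:hjb}

With $\LL(u)=c\cdot\nabla u-\beta u+\I(u)$, the HJB equation of the problem is
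\begin{equation}\label{eq:HJB}
H(u):=\max\{\LL(u),\,1-u_{x_1},\,1-u_{x_2}\}=0\qquad\text{in }(0,\infty)^2 .
\end{equation}
We use the notion of solution of \cite[Definition 3.4]{AMP}. As in \cite{AM21},
functions are defined on the closed quadrant and are tested at interior points;
see also Remark \ref{rem:open}.

\begin{definition}
A locally Lipschitz function $u:Q\to\R$ is a \emph{viscosity supersolution} of
\eqref{eq:HJB} if $H(\varphi)(x)\le0$ whenever $x\in(0,\infty)^2$,
$\varphi\in C^1(Q)$, $\varphi\le u$ and $\varphi(x)=u(x)$. It is a
\emph{viscosity subsolution} if $H(\psi)(x)\ge0$ whenever $x\in(0,\infty)^2$,
$\psi\in C^1(Q)$, $\psi\ge u$ and $\psi(x)=u(x)$. It is a \emph{viscosity
solution} if it is both. We call $\varphi$ and $\psi$ test functions at $x$.
\end{definition}

\begin{proposition}\label{prop:equiv}
A locally Lipschitz function $u:Q\to\R$ is a viscosity supersolution of
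\eqref{eq:HJB} if and only if it is excessive.
\end{proposition}

\begin{proof}
Let $u$ be excessive and let $\varphi\le u$ be a test function at $x$. By
\eqref{A}, $\varphi(x-h)\le\varphi(x)-|h|$ for small $h\in Q$, so
$\varphi_{x_i}(x)\ge1$ for $i=1,2$. Since $u$ is nonnegative and nondecreasing,
$\I(u)(x+cs)\ge\I(u)(x)\ge\I(\varphi)(x)$. Thus \eqref{B} and \eqref{eq:P} give
\[
\varphi(x)\ge e^{-\beta t}\varphi(x+ct)+\I(\varphi)(x)\int_0^te^{-\beta s}\,ds .
\]
Equality holds at $t=0$, and differentiating there gives $\LL(\varphi)(x)\le0$.

Conversely, let $u$ be a supersolution. We first show that
\begin{equation}\label{eq:ae}
u_{x_1}\ge1,\qquad u_{x_2}\ge1,\qquad \LL(u)\le0
\end{equation}
at every interior point $x$ where $u$ is differentiable. We start with a standard
construction (see \cite[\S10.1.2]{Ev}). As $u$ is bounded on bounded sets, there
is a continuous nondecreasing function $\omega$ with $\omega(0)=0$ such that
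\[
u(y)\ge u(x)+\nabla u(x)\cdot(y-x)-\|y-x\|\,\omega(\|y-x\|),\qquad y\in Q.
\]
Then
\[
\phi(y)=u(x)+\nabla u(x)\cdot(y-x)-\int_0^{2\|y-x\|}\omega(r)\,dr
\]
is $C^1$, lies below $u$, and equals $u$ at $x$. Like any nonnegative continuous
function, $u-\phi$ is a pointwise limit of $C^1$ functions $\theta_k$ with
$0\le\theta_k\le u-\phi$. Each $\phi+\theta_k$ is a test function at $x$, with
gradient $\nabla u(x)$ there, and $\I(\phi+\theta_k)(x)\to\I(u)(x)$ by dominated
convergence. This proves \eqref{eq:ae}.

Fix a direction $v\in Q$. By the theorems of Rademacher and Fubini, for almost
every $y\in Q$, \eqref{eq:ae} holds at $y+sv$ for almost every $s\ge0$. Moreover,
$u$ is absolutely continuous along every segment. Taking $v=h$ and integrating
gives \eqref{A} at almost every point, hence everywhere by continuity.

In particular $u\ge u(0)$ on $Q$. If $u(0)$ were negative, we would have
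$\I(u)\ge\lambda u(0)$, and \eqref{eq:ae} would give
$0\le c\cdot\nabla u\le\beta u-\lambda u(0)$ almost everywhere. Approaching the
origin gives $qu(0)\ge0$, a contradiction. So $u\ge0$.

Finally, taking $v=c$ and using \eqref{eq:P}, we get
\[
P_tu(y)-u(y)=\int_0^te^{-\beta s}\LL(u)(y+cs)\,ds\le0
\qquad\text{for almost every }y\in Q.
\]
Since $u$ is nonnegative and nondecreasing, $P_tu$ is nondecreasing. Given
$x\in Q$, we therefore have $P_tu(x)\le P_tu(y)\le u(y)$ for almost every
$y\ge x$. Letting $y\to x$ gives \eqref{B}.
\end{proof}

\begin{theorem}\label{thm:main}
The optimal value function $V$ is a viscosity solution of \eqref{eq:HJB} and
satisfies $V(x)\le x_1+x_2+(c_1+c_2)/q$. Every viscosity supersolution $u$ of
\eqref{eq:HJB} satisfies $u\ge V$ on $Q$. In particular, $V$ is the smallest
viscosity supersolution for which $u(x)-x_1-x_2$ is bounded above.
\end{theorem}

\begin{proof}
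By Lemmas \ref{lem:growth}--\ref{lem:wait}, $V$ satisfies the stated bound and is
excessive. By Propositions \ref{prop:verif} and \ref{prop:equiv}, it is the
smallest supersolution.

Suppose that $V$ is not a subsolution. Then $H(\psi)(z)<0$ for some test function
$\psi\ge V$ at some interior point $z$. For $r>0$, let $B$ be the open ball with
centre $z$ and radius $r$, and put
\[
w(y)=\psi(y)+\|y-z\|^2-r^2 .
\]
The extension of $V$ by zero is upper semicontinuous, and so is $\I(V)$, by
Fatou's lemma. Also $\I(V)(z)\le\I(\psi)(z)$, and on $B$ both $w-\psi$ and its
gradient are $O(r)$. Hence, for small $r$,
\begin{equation}\label{eq:strict}
w_{x_1}>1,\qquad w_{x_2}>1,\qquad c\cdot\nabla w-\beta w+\I(V)<0
\qquad\text{on }B .
\end{equation}

We show that the locally Lipschitz function $u=\min\{V,w\}$ is a supersolution.
Let $\varphi\le u$ be a test function at $x$. If $u(x)=V(x)$, then $\varphi$ is
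also a test function for $V$, so $H(\varphi)(x)\le0$. Otherwise
$\varphi(x)=w(x)<V(x)\le\psi(x)$, which forces $x\in B$. Now $\varphi\le w$ gives
$\nabla\varphi(x)=\nabla w(x)$, and $\varphi\le V$ gives
$\I(\varphi)(x)\le\I(V)(x)$. So $H(\varphi)(x)<0$ by \eqref{eq:strict}.

But $u(z)=V(z)-r^2$, which contradicts the minimality of $V$.
\end{proof}

\begin{remark}\label{rem:open}
In \cite{AMP}, where $G$ is absolutely continuous, the domain of the functions is
written as $(0,\infty)^2$. Some control near the axes is then needed for $\I$ to
be finite. The theorem also holds in this reading, for supersolutions that are
bounded on bounded sets. Indeed, the proof of Proposition \ref{prop:equiv} still
gives \eqref{eq:ae} and $u\ge0$, with $\inf u$ in place of $u(0)$. Then
$1\le u_{x_i}\le\beta u/c_i$ almost everywhere, so $u$ extends to a locally
Lipschitz function on $Q$, and the rest of the proof applies. Test functions for
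$V$ may also be defined on the open quadrant only: away from the point of
contact, we used them only through the inequalities $\varphi\le V\le\psi$.
\end{remark}

\begin{remark}
The verification result of \cite[Remark 3.9]{AMP} follows at once. A pointwise
limit of value functions of admissible strategies is at most $V$. If it is a
viscosity supersolution, it is also at least $V$, and so it equals $V$.
\end{remark}

\end{document}
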